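# Can Encoders Match the Data Efficiency of Generation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-efficient perception requires recognizing combinations of concepts that were never observed. Brady et al. (2026) argue that this favors inverting a *decoder* over learning an *encoder*. When images and latents have equal dimension, they identify a differential constraint that makes an encoder generalize compositionally. For high-dimensional images, they conclude that any such constraint must depend on unseen parts of the data manifold. We show that this obstacle disappears if the encoder's slots have spare coordinates. With $K$ slots, latent dimension $d_z$ and image dimension at least $6Kd_z$, every compositional generator has an exact, polynomially conditioned encoder that satisfies the equal-dimension constraint on an entire ball of inputs. This holds for every pattern of interactions between slots. Conversely, for the generators of Brady et al., the constraint and the in-domain error together control the error on all unseen combinations. For additive generators, constrained injective encoders learn from polynomially many images, at a rate that no generative method can improve beyond a logarithm. The asymmetry that remains is computational: a black-box test of an encoder must either synthesize unseen images or make very many queries.

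## 1 Introduction

A representation of an image can be obtained in two ways. A **generative** method learns a decoder and inverts it. A **non-generative** method learns the map from images to latents directly. It has been conjectured that generalizing far beyond the training data requires the first route, because the causal direction is the simpler one (Kilbertus et al., 2018).

Brady et al. (2026) made this question precise for *compositional generalization*. A decoder generalizes to unseen combinations of slots if its derivatives across slots vanish, and this can be imposed without looking at data. If the image dimension $d_x$ equals the latent dimension $d_z$, an equally explicit condition exists for encoders (their Lemma 3.1). If $d_x\ge d_z^3$, however, inverses of compositional generators can have any Hessian and almost any Jacobian at a point (their Theorem 3.2). The condition then appears to survive only along the data manifold. They conclude that a regularizer for encoders would have to depend on the data and presuppose the out-of-domain images.

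This argument concerns *all* inverses of a generator. An inductive bias only needs to admit *one*. We therefore ask whether a single data-independent condition can admit an inverse of every compositional generator while excluding every encoder that fits the data and fails to generalize.

**Theoretical Analysis.** We prove that it can, and that the equal-dimension condition itself does so. The only change is that each slot carries extra output coordinates, which are trained to vanish and discarded at test time. Our main result (Theorem 3.1) shows that the condition can be met on a whole ball of inputs once $d_x\ge 6Kd_z$. It cannot always be met in low codimension (Proposition 3.2), so high dimension helps. Theorem 3.3 shows that meeting it approximately is enough for compositional generalization.

**Data and Computation.** We then show that constrained encoders inherit the guarantees of decoders, with polynomial sample complexity and the minimax rate up to a logarithm for additive generators (Sec. 4). Finally, we study when the constraint can be enforced on pure noise and when enforcing it amounts to generation (Sec. 5). Proofs are in Appendix A.

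## 2 Problem Setup

All maps are smooth unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. An integer $\beta\ge2$ is fixed throughout.

**Generators.** A latent $z=(z_1,\dots,z_K)$ consists of $K\ge2$ slots $z_k\in\mathbb R^m$, so $d_z=Km$. Latents range over $\mathcal Z=[0,1]^{d_z}$. Images range over $\mathcal X=f(\mathcal Z)$, where $f:\mathbb R^{d_z}\to\mathbb R^{d_x}$. For $B\ge2$, we call $f$ *$B$-regular* if $|f|\le1$ on $\mathcal Z$ and, on $[-1,2]^{d_z}$,

$$\|D^jf\|\le B\quad(1\le j\le\beta),\qquad |f(z)-f(z')|\ge|z-z'|/B .$$

After rescaling the images, every diffeomorphism onto its image is $B$-regular for some $B$.

**Interaction patterns.** The *type* of a partial derivative is the vector $a\in\mathbb N_0^K$ that counts its differentiations in each slot. A *pattern* is an upward closed set $I\subset\mathbb N_0^K$ whose elements all have at least two nonzero entries. The class $\mathcal F_I$ consists of the maps whose derivatives with type in $I$ vanish. This definition applies to slots of any width.

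For $n\ge1$, the pattern of all such types of total order at least $n+1$ gives the class $\mathcal F_{\rm int}$ of Brady et al. (2025; 2026):

$$f(z)=\sum_{k=1}^K f^k(z_k)+\sum_{|\alpha|\le n}c_\alpha z^\alpha .$$

For $n=1$ these are the *additive* generators. Other patterns allow, for instance, arbitrary interactions between prescribed pairs of slots.

**Compositional generalization.** Training images come from a set $\mathcal X_{\rm ID}=f(\mathcal Z_{\rm ID})$ in which every value of every slot occurs, although most combinations may not. The goal is to recover $z$ from $f(z)$ on all of $\mathcal Z$.

**Encoders with wide slots.** Let $\Omega\subset\mathbb R^{d_x}$ be the closed ball of radius $2$ around the origin. An *encoder* is a map $G$ from a neighborhood of $\Omega$ to $\mathbb R^{d_x}$. Its output is divided into $K$ slots $u_k=(z_k,w_k)$. Let $Ez$ denote the code with slots $(z_k,0)$. Perception means $G(f(z))=Ez$, and the prediction at test time is the $z$-part of $G(x)$.

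The widths are fixed before any data are seen. When $d_x\ge6Kd_z$, we give $w_2,\dots,w_K$ dimension $4d_z+1$ each and assign the remaining coordinates to $w_1$.

**The regularizer.** Where $DG(x)$ is invertible, let $P^{(j)}(x)$ be the $j$-th derivative of the local inverse of $G$ at $G(x)$. This is a rational function of $DG(x),\dots,D^jG(x)$, so computing it requires no inversion of the map $G$. For example,

$$P^{(1)}=(DG)^{-1},\qquad P^{(2)}[v,v']=-P^{(1)}D^2G\big[P^{(1)}v,P^{(1)}v'\big].$$

Write $P_\alpha$ for the corresponding partial derivatives and set

$$\mathcal R(G,x)=\Big(\sum_\alpha|P_\alpha(x)|^2\Big)^{1/2}.$$

The sum runs over the finitely many $\alpha$ whose type is a minimal element of $I$. For additive generators, $\mathcal R(G,x)=0$ says exactly that

$$(DG)^{-\top}\,D^2G_s\,(DG)^{-1}\ \text{ is block diagonal for every output coordinate } s .$$

This is the condition of Brady et al. (2026, Lemma 3.1) in its block form. It does not involve $f$ or the tangent spaces of $\mathcal X$.

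We call $G$ *$L$-bounded* if, throughout $\Omega$, $DG$ is invertible and $\|D^jG\|,\|P^{(j)}\|\le L$ for $1\le j\le\beta$.

## 3 Theoretical Analysis

A useful constraint must admit a correct encoder, and it must exclude encoders that are correct only in-domain. We treat these requirements in turn.

### 3.1 Existence of Constrained Encoders

**Theorem 3.1.** *Let $I$ be any pattern, let $f\in\mathcal F_I$ be $B$-regular, and assume $d_x\ge6Kd_z$. Then there is an injective encoder $G$ with*

$$\mathcal R(G,x)=0\quad\text{for all }x\in\Omega,\qquad G(f(z))=Ez\quad\text{for all }z\in\mathcal Z .$$

*It is $L$-bounded with $L\le(Bd_x)^c$, where $c$ depends only on $\beta$.*

For $d_z\ge6$, this covers the entire regime $d_x\ge d_z^3$. It is consistent with Theorem 3.2 of Brady et al. (2026): unstructured inverses exist, but a structured one exists alongside them.

The proof extends $f$ to a square map in $\mathcal F_I$. Near the data manifold, $z$ and the residual $y=x-f(z)$ are determined by the equations $D_{z_k}f(z)^\top y=0$. If each slot holds its own copy of $y$, these equations have the same interaction pattern as $f$. They become singular farther from the manifold. Before that happens, a gate opens and lets all slots report to the first slot, within which any nonlinearity is allowed. The gate is closed on the manifold, so the spare coordinates vanish there. The additional equations occupy the surplus image dimensions.

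Some surplus is necessary.

**Proposition 3.2.** *For $K=2$, $m=1$ and $d_x=3$, there is a regular additive generator for which no encoder satisfies both $G\circ f=E$ on $\mathcal Z$ and $\mathcal R(G,\cdot)=0$ on $\mathcal X$. This holds whichever slot receives the spare coordinate.*

**Arbitrary image dimension.** Let $W$ be a Gaussian $6Kd_z\times d_x$ matrix, scaled to norm one and drawn before training. By Lemma A.1, with probability $1-\delta$ the generator $Wf\in\mathcal F_I$ is regular with a constant polynomial in $B$, $d_x$ and $1/\delta$. Our results therefore apply to encoders $x\mapsto G(Wx)$ for every $d_x$, and the code width need not grow with the resolution. Generators that differ only in $\ker W$ give the same training problem. For large $d_x$, such a learner cannot reproduce even its training images.

### 3.2 Generalization of Constrained Encoders

The next result does not assume that the encoder is injective, so there need not be any decoder that it inverts.

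**Theorem 3.3.** *Let $f\in\mathcal F_{\rm int}$ be $B$-regular, with interaction order $1\le n\le\beta-1$. Let $\mathcal Z_{\rm ID}$ be connected and relatively open in $\mathcal Z$, and let it contain every value of every slot. For every $L$-bounded encoder $G$, the error $e(z)=G(f(z))-Ez$ satisfies*

$$\max_{\mathcal Z}|e|\le C\Big(\max_{0\le j\le n}\,\sup_{\mathcal Z_{\rm ID}}\|D^je\|+\max_{x\in\Omega}\mathcal R(G,x)\Big).$$

*Here $C$ depends only on $B$, $L$, $n$, the dimensions and $\mathcal Z_{\rm ID}$. For $n=1$, the target $Ez$ may be replaced by any slot-wise map $h(z)=(h_k(z_{\pi(k)}))_{k}$, with $\pi$ a permutation. The constant then also depends on $h$.*

Together, the two theorems apply to networks without any special architecture.

**Corollary 3.4.** *Assume the hypotheses of Theorems 3.1 and 3.3, and take $L$ from Theorem 3.1. Among $2L$-bounded tanh networks, the objective*

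$$\int_{\mathcal Z_{\rm ID}}|G(f(z))-Ez|^2\,dz+\max_{x\in\Omega}\mathcal R(G,x)$$

*has infimum zero. Along every minimizing sequence, $G(f(z))\to Ez$ uniformly on $\mathcal Z$.*

**Takeaways.** With wide slots, regularizing an encoder toward compositional generalization is well posed. The regularizer and the region on which it is imposed can both be chosen without knowing the data manifold.

## 4 Data Efficiency

To compare sample sizes we add two global conditions, which are also independent of the data. An $L$-bounded encoder is *admissible* if $\mathcal R(G,\cdot)=0$ on $\Omega$, it is injective on $\Omega$, and $G(\partial\Omega)\cap E\mathcal Z=\emptyset$. The encoder of Theorem 3.1 is admissible, since the only preimage of $Ez$ is $f(z)$.

**Theorem 4.1.** *Let $G$ be admissible for a pattern $I$. Suppose $|G(x)-Ez|<1/L$ for at least one pair with $|x|\le1$ and $z\in\mathcal Z$. Then $\hat f=G^{-1}\circ E$ is defined on $\mathcal Z$, belongs to $\mathcal F_I$ there, and satisfies $\|D^j\hat f\|\le L$ for $1\le j\le\beta$. For all $|x|\le1$ and $z\in\mathcal Z$,*

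$$\frac1{3L}\,|x-\hat f(z)|\le|G(x)-Ez|\le L\,|x-\hat f(z)| .\tag{4.1}$$

Thus the encoder's error is comparable, image by image, to the reconstruction error of a decoder that neither training nor inference computes. This is also useful without labels. If $G(\mathcal X_{\rm ID})\subset E\mathcal Z$, then $\hat f$ reconstructs the training images exactly. Wherever an identifiability theorem for decoders gives $\hat f(h(z))=f(z)$, it follows that $G(f(z))=Eh(z)$, with no search or replay.

We now take $f$ additive and draw $N$ labeled images $x^i=f(z^i)$, with $z^i$ independent of law $\mu$. Following Dong and Ma (2023), we measure coverage by a constant $\kappa$ such that

$$\int_{\mathcal Z}u^2\,dz\le\kappa\int u^2\,d\mu\qquad\text{for all bounded measurable }u(z)=\sum_ku_k(z_k).$$

This allows very thin supports. For example, let $z_k=t+\zeta_k \bmod 1$, where $t$ is uniform on $[0,1]^m$, the $\zeta_k$ are uniform on $[0,\nu]^m$, all are independent, and $\nu\le1/2$. The support has volume at most $(K\nu^{K-1})^m$, which is exponentially small in $K$, yet one can take $\kappa=\nu^{-2}$ (Appendix A.5).

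**Theorem 4.2.** *Let $f$ be additive and $B$-regular, and let $L\ge B$ and $0<\delta\le1/2$. Write $\mathrm{err}(G)^2=\frac1N\sum_i|G(x^i)-Ez^i|^2$.*

*(i) Let $J\ge1$ be an integer with $N\ge16K\kappa(\beta^2J)^m\log(N/\delta)$. With probability at least $1-\delta$, every admissible $L$-bounded encoder with $\mathrm{err}(G)<1/L$ satisfies*

$$\|G\circ f-E\|_{L^2(\mathcal Z)}\le5\sqrt\kappa\,L^2\Big(\mathrm{err}(G)+\big(\sqrt{d_z}/J\big)^\beta\Big).$$

*(ii) Let $B\ge2\sqrt{d_z}$. For every method, generative or not, that turns the $N$ labeled images into a predictor $\hat g$, there is a $B$-regular additive $f$ with*

$$\mathbb E\,\|\hat g\circ f-\mathrm{id}\|^2_{L^2(\mathcal Z)}\ge c(m,\beta)\,N^{-2\beta/m}.$$

When $d_x\ge6Kd_z$, Theorem 3.1 shows that zero training error is attainable with polynomial $L$. For fixed $m$ and $\beta$, a number of images polynomial in $K,d_x,B,\kappa$ and $1/\varepsilon$ therefore gives error $\varepsilon$ over all combinations. The error decays as $(\log N/N)^{\beta/m}$, which is optimal up to the logarithm.

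## 5 Enforcing the Constraint

Evaluating $\mathcal R$ uses no data, but it does use computation. We consider two extremes.

### 5.1 Regularizing on Noise

Theorem 3.1 provides an identity that holds on all of $\Omega$. For analytic models, such an identity can be imposed at inputs unrelated to images.

**Proposition 5.1.** *Let $G_\theta(x)$ be real-analytic in $(\theta,x)$, with $\theta$ in an open subset of $\mathbb R^p$ and $DG_\theta$ invertible on $\Omega$. Draw $p+1$ independent points from any density on $\Omega$. Almost surely, every $\theta$ for which $\mathcal R(G_\theta,\cdot)$ vanishes at these points has $\mathcal R(G_\theta,\cdot)=0$ on all of $\Omega$.*

Analyticity is compatible with the constraint: admissible analytic encoders achieve arbitrarily small error (Remark A.2). The proposition does, however, require the $p+1$ equations to hold exactly.

### 5.2 Black-Box Regularization

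A *black-box test* sees the training data, evaluates an encoder and its derivatives at $q$ points, and then accepts or rejects. It may be randomized and adaptive.

**Proposition 5.2.** *Let $G$ be the encoder of Theorem 3.1, let $S\subset\mathcal X$ be a nonempty set at distance at least $\delta>0$ from $\mathcal X_{\rm ID}$, and let $\varepsilon>0$. There is an encoder $G'$ that agrees with $G$ near $\mathcal X_{\rm ID}$, has error $\varepsilon$ throughout $S$, and satisfies $\|D^j(G'-G)\|\le c_j\varepsilon(d_x/\delta)^j$. Suppose a test accepts $G$ with probability at least $3/4$ and $G'$ with probability at most $1/4$.*

*(i) When the test runs on $G$, a uniformly chosen query lies within $\delta$ of $S$ with probability at least $1/(2q)$.*

*(ii) Suppose also that $|f|\le1/2$ on $\mathcal Z$, that the law of the queries is fixed in advance, and that the test succeeds for every translate of this instance by a vector of length at most $1/2$. Then*

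$$q\ge\tfrac12\,(4\delta)^{-d_x}\,\big\lceil B\sqrt{d_z}/\delta\big\rceil^{-d_z}.$$

A successful test with few queries is thus itself a sampler of out-of-domain images.

## 6 Related Work

**Guarantees for compositional generalization.** Lachapelle et al. (2023) and Brady et al. (2025) prove extrapolation for decoders. Wiedemer et al. (2024) obtain a guarantee for an encoder by training it on images produced by a decoder. Mahajan et al. (2025) treat classifiers under an additive energy model, and Uselis et al. (2026) derive necessary conditions on embeddings. The closest work is Brady et al. (2026), from which we take both the question and the constraint. To our knowledge, no data-independent encoder constraint was previously known to cover $\mathcal F_{\rm int}$ when $d_x>d_z$.

**Straightening embeddings.** Extending an embedding to an invertible map by adding dimensions goes back to Klee (1955). Related ideas appear in augmented and injective flows (Dupont et al., 2019; Puthawala et al., 2022), and Brehmer and Cranmer (2020) represent a data manifold as a coordinate slice of a flow. These extensions do not preserve interaction patterns. One could constrain a flow on that slice alone, but locating the slice means generating images. Theorem 3.1 preserves the pattern everywhere. Its duplicated variables are borrowed from consensus optimization (Boyd et al., 2011).

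**Statistical tools.** Lemma A.1 is a coarse form of random projection for manifolds (Baraniuk and Wakin, 2009). Stone (1985) showed that rates for additive models depend only on the dimension of the components. Once Theorem 4.1 is available, Theorem 4.2 follows from the least-squares argument of Cohen et al. (2013) and a standard hypercube construction. Proposition 5.1 adapts the dimension count of Sontag (2002).

## 7 Discussion

**Limitations.** We give no efficient training algorithm, and we do not show that a standard architecture contains encoders satisfying the constraint exactly. The doubt expressed by Brady et al. (2026) about efficiently parametrized encoder classes therefore remains unresolved. So does the case of encoders with exactly $d_z$ outputs. The constant in Theorem 3.3 can be exponentially large. The polynomial sample bound requires additive generators, labels and admissibility. We do not know whether the threshold $6Kd_z$ can be lowered to $O(d_z)$.

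**Conclusion.** In this model of perception, inverting a decoder is not needed to state the right inductive bias, nor to learn from few images. One fixed differential condition gives encoders with wide slots the guarantees of decoders. Generation remains useful for finding the inputs at which that condition should be checked.

## References

- Baraniuk, R., Wakin, M. (2009). Random projections of smooth manifolds. *Found. Comput. Math.* 9.
- Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.
- Brady, J., von Kügelgen, J., Lachapelle, S., Buchholz, S., Kipf, T., Brendel, W. (2025). Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*. arXiv:2411.07784.
- Brady, J., Schölkopf, B., Kipf, T., Buchholz, S., Brendel, W. (2026). Is generation required for data-efficient perception? *ICML*. arXiv:2512.08854.
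- Brehmer, J., Cranmer, K. (2020). Flows for simultaneous manifold learning and density estimation. *NeurIPS*.
- Cohen, A., Davenport, M., Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- Dong, K., Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*. arXiv:2211.11719.
- Dupont, E., Doucet, A., Teh, Y. W. (2019). Augmented neural ODEs. *NeurIPS*.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Kilbertus, N., Parascandolo, G., Schölkopf, B. (2018). Generalization in anti-causal learning. arXiv:1812.00524.
- Klee, V. (1955). Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78.
- Lachapelle, S., Mahajan, D., Mitliagkas, I., Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*. arXiv:2307.02598.
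- Mahajan, D., et al. (2025). Compositional risk minimization. *ICML*.
- Puthawala, M., Lassas, M., Dokmanić, I., de Hoop, M. (2022). Universal joint approximation of manifolds and densities by simple injective flows. *ICML*. arXiv:2110.04227.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Stone, C. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Uselis, A., Dittadi, A., Oh, S. J. (2026). Compositional generalization requires linear, orthogonal representations in vision embedding models. *ICML*. arXiv:2602.24264.
- Wiedemer, T., et al. (2024). Provable compositional generalization for object-centric learning. *ICLR*. arXiv:2310.05327.

## Appendix A: Proofs

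### A.1 Reducing the Image Dimension

**Lemma A.1.** *Let $f$ be $B$-regular, and let $W$ be a standard Gaussian $r\times d_x$ matrix with $r\ge4d_z$. There is an absolute constant $c$ such that, with probability at least $1-\delta$,*

$$\|W\|\le(Brd_x/\delta)^c,\qquad|Wf(z)-Wf(z')|\ge(Brd_x/\delta)^{-c}\,|z-z'|\quad\text{on }[-1,2]^{d_z}.$$

*Proof.* By Markov's inequality, $\|W\|\le A:=\sqrt{2rd_x/\delta}$ except with probability $\delta/2$. For $z\ne z'$, put $\theta=(z'-z)/|z'-z|$ and

$$v=\frac{f(z')-f(z)}{|z'-z|}=\int_0^1Df\big(z+t(z'-z)\big)\,\theta\,dt .$$

Then $|v|\ge1/B$. The triples $(z,z',\theta)$ lie in $[-1,2]^{3d_z}$. Cover this cube by at most $(4/\eta)^{3d_z}$ cells of side $\eta\le1$, and choose one triple in each occupied cell. Within a cell, $v$ varies by at most $2B\sqrt{d_z}\,\eta$.

For fixed $v$, the first $4d_z$ coordinates of $Wv$ give $\Pr(|Wv|\le t)\le(Bt)^{4d_z}$. Take $t=4AB\sqrt{d_z}\,\eta$. The probability that some chosen triple has $|Wv|\le t$ is at most $(4^7A^4B^8d_z^2\eta)^{d_z}$. This is at most $\delta/2$ for $\eta=\delta/(2\cdot4^7A^4B^8d_z^2)$. Outside the two exceptional events, every $v$ satisfies $|Wv|\ge t/2$. ∎

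### A.2 Proof of Theorem 3.1

We construct a map $F\in\mathcal F_I$ on $\mathbb R^{d_x}$ and a smooth map $G$ on $\{|x|<3\}$ such that $F\circ G=\mathrm{id}$ and $G(f(z))=Ez$ on $\mathcal Z$. Then $G$ is injective, its local inverses are restrictions of $F$, and hence $\mathcal R(G,\cdot)=0$.

Call a quantity *tame* if it is at most $(Bd_x)^c$ with $c$ depending only on $\beta$. By the product and chain rules, tame bounds on derivatives up to order $\beta$ are preserved by a bounded number of products, compositions and sums of at most $d_x$ terms. They also pass to an implicit function when the relevant Jacobian has a tame inverse.

Apply Lemma A.1 with $r=4d_z$ and $\delta=1/2$. Rotate image space so that the span of the first $r$ axes contains the rows of $W$. This changes neither $\Omega$ nor $\mathcal F_I$. We can then write $f=(f_0,f_1)$, where $f_0$ has values in $\mathbb R^r$ and

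$$|f_0(z)-f_0(z')|\ge b\,|z-z'|\quad\text{on }[-1,2]^{d_z},$$

with $b\le1$ and $1/b$ tame. In Steps 1–4, $x$ denotes a point of $\mathbb R^r$.

**Step 1: An unconstrained inverse.** Let $\tilde f$ be the convolution of $f_0$ with a product mollifier supported in $[-\tau,\tau]^{d_z}$, where $\tau=b^2/(4B^2\sqrt{d_z})$. Then $\tilde f\in\mathcal F_I$. On $\mathcal Z'=[-\frac12,\frac32]^{d_z}$, its derivatives of orders $1,\dots,\beta$ are bounded by $B$, its derivative of order $\beta+1$ is tame, and $\|D\tilde f-Df_0\|\le b^2/(4B)$. Define

$$\Theta(z,x)=D\tilde f(z)^\top\big(f_0(z)-x\big).$$

If $z\in\mathcal Z'$ and $|f_0(z)-x|\le b^2/(4B)$, then

$$\langle v,D_z\Theta\,v\rangle=\langle D\tilde f\,v,Df_0\,v\rangle+\langle D^2\tilde f[v,v],f_0(z)-x\rangle\ge\tfrac12b^2|v|^2 .\tag{A.1}$$

Put $\rho_1=b^2/(8B^2)$ and $\rho=b^2\rho_1/(8B)$. Let $T_t$ denote the open $t$-neighborhood of $f_0(\mathcal Z)$. Given $x\in T_\rho$, choose $z^0\in\mathcal Z$ with $|x-f_0(z^0)|<\rho$. Then (A.1) holds on the ball $|z-z^0|\le\rho_1$, and $|\Theta(z^0,x)|\le B\rho$. Hence $\Theta(\cdot,x)$ points outward on the boundary of this ball and has a zero inside it. By (A.1), the zero is unique and lies within $2B\rho/b^2=\rho_1/4$ of $z^0$.

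Any other choice of $z^0$ is within $2\rho/b\le\rho_1/4$ of the first, so it gives the same zero. Call this zero $g_0(x)$. By the implicit function theorem, $g_0$ is smooth on $T_\rho$ with tame derivatives. It satisfies $g_0(f_0(z))=z$ on $\mathcal Z$.

Mollifying the indicator of $T_{2\rho/3}$ gives a cutoff $\psi$ with values in $[0,1]$ and tame derivatives, equal to $1$ on $T_{\rho/3}$ and compactly supported in $T_\rho$. Set $g=\psi g_0$, extended by zero to $\mathbb R^r$. Since $\mathcal Z$ is convex and contains $0$, all values of $g$ lie within $1/4$ of $\mathcal Z$.

**Step 2: The gate.** Let $\sigma=\rho/(8B\sqrt{d_z})$. Choose $\omega:\mathbb R\to[0,1]$ with tame derivatives, equal to $0$ on $[0,1]$ and to $1$ outside $(-\sigma,1+\sigma)$. Writing $z_{k,i}$ for the coordinates of slot $k$, define

$$s(z,y)=\sum_{k,i}\omega(z_{k,i})+|y|^2/\sigma^2 .$$

Then $s(z,0)=0$ on $\mathcal Z$. If $s(z,y)<1$, then $z$ is within $\sigma\sqrt{d_z}$ of $\mathcal Z$ and $|y|<\sigma$. Therefore

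$$s(z,y)<1\ \Longrightarrow\ f_0(z)+y\in T_{\rho/3}.\tag{A.2}$$

Fix smooth functions $\eta,\chi:\mathbb R\to[0,1]$ with $\eta(0)=0$, $\eta=1$ on $[\frac13,\infty)$, $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$.

**Step 3: A square system in $\mathcal F_I$.** Name the spare coordinates as follows:

$$w_k=(y_k,s_k)\in\mathbb R^r\times\mathbb R\quad(k\ge2),\qquad w_1=(y_1,s_1,\xi,v).$$

Here $(y_1,s_1)\in\mathbb R^r\times\mathbb R$, $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^{d_z}$, and $v$ collects all remaining coordinates. There is enough room because $K(r+1)+2d_z\le6Kd_z$. Define a function of the first slot alone by

$$H=\chi(s_1)\Big[\xi-g\big(f_0(\xi)+y_1\big)+D\tilde f(\xi)^\top y_1\Big]\in\mathbb R^{d_z},$$

and let $H_1,\dots,H_K$ be its blocks. Let $F_0:\mathbb R^{d_x}\to\mathbb R^{d_x}$ have the components

$$
\begin{aligned}
&\text{(a)}\quad f_0(z)+y_1,\\
&\text{(b)}\quad y_k-y_1 &&(2\le k\le K),\\
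&\text{(c)}\quad s_k-s(z,y_1) &&(1\le k\le K),\\
&\text{(d)}\quad \xi_k-\eta(s_k)\,z_k &&(1\le k\le K),\\
&\text{(e)}\quad v,\\
&\text{(f)}\quad H_k-D_{z_k}\tilde f(z)^\top y_k &&(1\le k\le K).
\end{aligned}
$$

We claim that $F_0\in\mathcal F_I$. This class is a vector space containing $f_0(z)$ and all functions of a single slot. It remains to check $D_{z_k}\tilde f(z)^\top y_k$. Apply a derivative of type $a\in I$.

- If it involves $y_k$ at least twice, or any other spare coordinate, the result is zero.
- Otherwise, if it involves $y_k$ once, the result is a derivative of $\tilde f$ of type $a$, which vanishes.
- If it involves only $z$, the result contains derivatives of $\tilde f$ whose type is $a$ with the $k$-th entry raised by one. These vanish because $I$ is upward closed.

**Step 4: A nonsingular branch of solutions.** Fix $|x|<3$. Set (a) equal to $x$ and (b)–(e) equal to zero. For each $z$, these equations have the unique solution

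$$y_k=x-f_0(z),\qquad s_k=s:=s\big(z,x-f_0(z)\big),\qquad\xi=\eta(s)z,\qquad v=0 .$$

Whenever $\chi(s)\ne0$ we have $\xi=z$. On this solution, (f) therefore equals

$$\Phi(z,x)=\big(1-\chi(s)\big)\,\Theta(z,x)+\chi(s)\,\big(z-g(x)\big).$$

Now take $z=g(x)$. There are two cases.

- If $s\ge1$, then $\chi=1$ nearby, so $\Phi=0$ and $D_z\Phi=\mathrm{Id}$.
- If $s<1$, then (A.2) gives $g(x)=g_0(x)$. Both $\Theta(z,x)$ and $z-g(x)$ vanish, so $\Phi=0$ and the derivative of $\chi$ does not contribute. Thus $D_z\Phi=(1-\chi)D_z\Theta+\chi\,\mathrm{Id}$.

By (A.1), in both cases $\|(D_z\Phi)^{-1}\|\le2/b^2$.

Let $U(x)$ be the full solution with $z=g(x)$. It is smooth in $x$, and

$$F_0(U(x))=(x,0),\qquad U(f_0(z))=Ez\quad(z\in\mathcal Z).$$

Within distance $1/4$ of $U(x)$, the variables $z$ and $\xi$ lie in $\mathcal Z'$ and the $y_k$ are tame. The derivatives of $F_0$ up to order $\beta$ are therefore tame there.

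The Jacobian of (a)–(e) with respect to the spare coordinates is $\mathrm{Id}+A$, where $A$ records only the dependence of (b) and (c) on $y_1$ and of (d) on the $s_k$. Thus $A^3=0$, and the inverse $\mathrm{Id}-A+A^2$ is tame. The Schur complement of this block in $DF_0(U(x))$ is $D_z\Phi$. Hence $DF_0(U(x))$ has a tame inverse.

**Step 5: Extension to the whole ball.** Choose a tame $t\ge B$ that bounds these inverses and bounds $\|D^2F_0\|$ on the neighborhoods above. Put

$$\rho_2=\frac1{4t^2},\qquad\lambda=16t^3(4+B),\qquad F_\lambda(u)=F_0(u)+\big(0,f_1(z)/\lambda\big).$$

For $x=(x_0,x_1)\in\mathbb R^r\times\mathbb R^{d_x-r}$ with $|x|<3$, consider

$$u\mapsto u-DF_0(U(x_0))^{-1}\big(F_\lambda(u)-(x_0,x_1/\lambda)\big)$$

on the closed ball of radius $\rho_2$ around $U(x_0)$. Its derivative has norm at most $t(t\rho_2+B/\lambda)\le1/2$. It moves the center by at most

$$t\,|f_1(g(x_0))-x_1|/\lambda\le t(4+B)/\lambda=\rho_2/4 .$$

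It therefore has a unique fixed point $G(x)$ in the ball, lying within $\rho_2/2$ of the center. At this point $\|(DF_\lambda)^{-1}\|\le2t$. Uniqueness and the implicit function theorem show that $G$ is smooth.

Let $F$ be $F_\lambda$ with its last $d_x-r$ components multiplied by $\lambda$. Then $F\in\mathcal F_I$ and $F\circ G=\mathrm{id}$. If $x=f(z)$ with $z\in\mathcal Z$, the center $Ez$ is already a fixed point, so $G(f(z))=Ez$. Finally, $P^{(j)}=D^jF\circ G$ is tame for $j\le\beta$. Differentiating $DG=(DF\circ G)^{-1}$ shows the same for $D^jG$. ∎

**Remark A.2.** Replace $F$ by its tensor-product Bernstein polynomials on a box containing a neighborhood of $G(\Omega)$. These converge to $F$ in $C^\beta$. They lie in $\mathcal F_I$, because their derivative $D^\alpha$ is a combination of finite differences $\Delta^\alpha F$. For large degree, the contraction argument of Step 5, now centered at $G(x)$, gives analytic right inverses that converge to $G$ in $C^\beta(\Omega)$. These are eventually admissible and $2L$-bounded.

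### A.3 Proof of Proposition 3.2

Let $\tau_1$ be a smooth $1$-periodic curve on the unit sphere whose image consists of the three meridian arcs from the north pole to the equator at longitudes $0$ and $\pm2\pi/3$. It comes to rest at the ends of the arcs. Let

$$\tau_2(t)=(\cos2\pi t,\ \sin2\pi t,\ -\cos6\pi t).$$

The image of $\tau_2$ is symmetric under $x\mapsto-x$, avoids the vertical axis, and lies below the equator at those three longitudes. So no value of $\tau_1$ is parallel to a value of $\tau_2$. Moreover, $0$ lies in the convex hull of each curve.

Put $f^k(t)=\int_0^te^{\lambda s}\tau_k(s)\,ds$. For $t'<t$, the chord $f^k(t)-f^k(t')$ is a positive multiple of a weighted average of $\tau_k$ that lies within $\max|\tau_k'|/\lambda$ of $\tau_k(t)$. For large $\lambda$, all chords and tangents are therefore nonzero, and none for $f^1$ is parallel to one for $f^2$. Thus $f(z)=f^1(z_1)+f^2(z_2)$ is an injective immersion, and it is regular after rescaling.

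Suppose $G$ exists. Let $V_k(z)$ be the span of the $k$-th block of columns of $P^{(1)}(f(z))$. Then $V_1\oplus V_2=\mathbb R^3$ and $\tau_k(z_k)\in V_k(z)$. Since $G\circ f=E$, the derivative of block $k$ in the other latent $z_l$ consists of mixed entries of $P^{(2)}$, which vanish. So $V_k$ depends only on $z_k$.

One of the two spaces, say $V_k(0)$, is a plane through the origin. It contains no value of the other curve $\tau_l$. By connectedness, $\tau_l$ lies strictly on one side of this plane. This contradicts the fact that its convex hull contains $0$. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

Let $h$ be the target, so that $h=E$ if $n\ge2$. Write $\varepsilon_0$ and $\varepsilon_1$ for the two terms in the claimed bound. Constants $C$ may change from line to line.

**The key relation.** For a tuple $\iota=(i_1,\dots,i_j)$ of latent coordinates, define

$$Q_\iota(z)=P^{(j)}(f(z))\big[\partial_{i_1}h,\dots,\partial_{i_j}h\big]-\partial_{i_1}\cdots\partial_{i_j}f(z).$$

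Call a tuple *mixed* if it meets at least two slots. We use three facts.

1. Since $\partial_if=P^{(1)}\partial_i(h+e)$, we have $Q_i=-P^{(1)}\partial_ie$. Hence $|\partial_ie|\le L|Q_i|$.
2. If $\iota$ is mixed and has length $n+1$, the derivative of $f$ vanishes and only mixed entries of $P^{(n+1)}$ appear. Hence $|Q_\iota|\le C\varepsilon_1$.
3. If $j\le n$ and $(\iota,i)$ is mixed, then $\partial_i\partial_{i_l}h=0$ for every $l$. The chain rule gives
$$\partial_iQ_\iota=Q_{(\iota,i)}+P^{(j+1)}(f(z))\big[\partial_{i_1}h,\dots,\partial_{i_j}h,\partial_ie\big].$$

Let $q(z)$ be the maximum of $|Q_\iota(z)|$ over tuples that have length one, or are mixed and have length at most $n$. For each such $\iota$, the three facts give

$$|\partial_iQ_\iota|\le C(q+\varepsilon_1)\qquad\text{whenever } i \text{ and } i_1 \text{ lie in different slots.}\tag{A.3}$$

**In-domain values.** Locally, $f$ is the composition of the local inverse of $G$ with $h+e$. By the chain rule, $\partial_{i_1}\cdots\partial_{i_j}f$ equals $P^{(j)}[\partial_{i_1}(h+e),\dots,\partial_{i_j}(h+e)]$ plus terms that each contain a derivative of $h+e$ of order between $2$ and $j$. For $j\le n$, such terms occur only when $h$ is linear, and then these are derivatives of $e$. All other factors are bounded by $C$. Thus $q\le C\varepsilon_0$ on $\mathcal Z_{\rm ID}$.

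**Propagation.** By compactness, there are finitely many convex, relatively open subsets of $\mathcal Z_{\rm ID}$ whose projections cover $[0,1]^m$ in every slot. Any two of them are joined by a polygonal path in $\mathcal Z_{\rm ID}$. Hence there is a length $\ell$ with the following property. For every $z\in\mathcal Z$, there are a $1$-Lipschitz path $\gamma:[0,\ell]\to\mathcal Z_{\rm ID}$ and times $t_k$ with $\gamma_k(t_k)=z_k$ for all $k$.

Fix such a path. For $t\in[0,\ell]^K$ set $\Gamma(t)=(\gamma_1(t_1),\dots,\gamma_K(t_K))$, and define

$$M(\tau)=\max\big\{q(\Gamma(t)):\ \max_kt_k-\min_kt_k\le\tau\big\}.$$

Then $M(0)\le C\varepsilon_0$ and $q(z)\le M(\ell)$.

Take $t$ with spread at most $\tau$ and a tuple $\iota$ occurring in $q$. Let $k$ be the slot of $i_1$. Move from the diagonal to $t$ along $t(\theta)=t_k\mathbf 1+\theta(t-t_k\mathbf 1)$ for $0\le\theta\le1$. Slot $k$ of $\Gamma(t(\theta))$ stays fixed, each other slot moves with speed at most $\tau$, and $t(\theta)$ has spread at most $\theta\tau$. Integrating (A.3) and taking the maximum gives

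$$M(\tau)\le M(0)+C\int_0^\tau\big(M(\tau')+\varepsilon_1\big)\,d\tau' .$$

Grönwall's inequality yields $M(\ell)\le e^{C\ell}(M(0)+\varepsilon_1)$. By the first fact, $\|De\|\le C(\varepsilon_0+\varepsilon_1)$ on $\mathcal Z$. Integrating along a segment from a point of $\mathcal Z_{\rm ID}$ proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* Tanh networks approximate smooth functions on compact sets together with any finite number of derivatives (Hornik, 1991). Approximating the encoder of Theorem 3.1 in $C^\beta(\Omega)$ shows that the infimum is zero.

Along any minimizing sequence, the errors $e$ are bounded in $C^{n+1}(\mathcal Z)$ and tend to zero in $L^2(\mathcal Z_{\rm ID})$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^n(\mathcal Z)$. Its limit vanishes on $\mathcal Z_{\rm ID}$, together with its derivatives. Hence $\varepsilon_0\to0$, and Theorem 3.3 applies. ∎

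### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* Suppose $|x|\le1$ and $|G(x)-Ez|<1/L$. The solution of

$$\dot\gamma=DG(\gamma)^{-1}\big(Ez-G(x)\big),\qquad\gamma(0)=x,$$

has speed at most $L|G(x)-Ez|<1$. It therefore stays in the interior of $\Omega$ until time $1$, where

$$G(\gamma(1))=Ez,\qquad|\gamma(1)-x|\le L\,|G(x)-Ez| .\tag{A.4}$$

In particular, the set $\{z\in\mathcal Z:Ez\in G(\Omega)\}$ is nonempty. It is closed by compactness. It is relatively open because its preimages are interior points at which $DG$ is invertible. So it equals $\mathcal Z$.

Injectivity now defines $\hat f$, and $D^j\hat f=P^{(j)}(\hat f)[E\,\cdot,\dots,E\,\cdot]$. This gives the derivative bounds and membership in $\mathcal F_I$. The upper bound in (4.1) holds because $G$ is $L$-Lipschitz on $\Omega$. If $|G(x)-Ez|<1/L$, the lower bound follows from (A.4). Otherwise it follows from $|x-\hat f(z)|\le3$. ∎

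*Proof of Theorem 4.2(i).* Partition $[0,1]^m$ into $J^m$ equal cubes. Let $V$ be the space of sums $\sum_ku_k(z_k)$ in which each $u_k$ is, on every cube, a polynomial of degree less than $\beta$ in each variable.

Expansion in Legendre polynomials gives $\sup u_k^2\le(\beta^2J)^m\int u_k^2$. Split $u\in V$ into a constant and $K$ centered terms. These are orthogonal in $L^2(\mathcal Z)$, so

$$\sup u^2\le(K+1)(\beta^2J)^m\int_{\mathcal Z}u^2\le\Lambda\int u^2\,d\mu,\qquad\Lambda=2K\kappa(\beta^2J)^m .$$

An $L^2(\mu)$-orthonormal basis of $V$, viewed as a vector $\phi(z)$, therefore satisfies $|\phi(z)|^2\le\Lambda$. In particular, $\dim V\le\Lambda\le N$.

For independent vectors with identity second moment and squared norm at most $\Lambda$, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives

$$\Pr\Big[\lambda_{\min}\Big(\tfrac1N\textstyle\sum_i\phi(z^i)\phi(z^i)^\top\Big)\le\tfrac12\Big]\le\dim V\cdot e^{-N/(8\Lambda)}\le\delta .$$

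Let $\|\cdot\|_N$ denote the empirical root mean square. Outside this event, $\|u\|_{L^2(\mathcal Z)}\le\sqrt{2\kappa}\,\|u\|_N$ for every map $u$ with components in $V$.

Now let $G$ be as in the statement. Theorem 4.1 gives an additive $\hat f$ such that $u=f-\hat f$ satisfies $\|u\|_N\le3L\,\mathrm{err}(G)$ and $\|D^\beta u\|\le2L$. On each product of cubes, replace $u$ by its Taylor polynomial of degree $\beta-1$ at the center. By additivity, the resulting map has components in $V$. It differs from $u$ by at most

$$\frac{2L}{\beta!}\Big(\frac{\sqrt{d_z}}{2J}\Big)^\beta\le\Delta:=\frac L4\Big(\frac{\sqrt{d_z}}{J}\Big)^\beta .$$

Hence $\|u\|_{L^2(\mathcal Z)}\le\Delta+\sqrt{2\kappa}\,\big(3L\,\mathrm{err}(G)+\Delta\big)$. The upper bound in (4.1) completes the proof. ∎

*Proof of Theorem 4.2(ii).* Let $J$ be the least integer with $J^m\ge2N$. Fix a nonzero bump function $\varphi\ge0$ supported inside the unit cube of $\mathbb R^m$. For independent uniform signs $\sigma_j$, indexed by $j\in\{0,\dots,J-1\}^m$, set

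$$T_\sigma(t)=t+c_0J^{-\beta}\sum_j\sigma_j\,\varphi(Jt-j)\,e_1,\qquad f_\sigma(z)=\frac{(T_\sigma(z_1),z_2,\dots,z_K,0)}{\sqrt{d_z}} .$$

Choose $c_0=c_0(m,\beta)>0$ so that the derivatives of $T_\sigma-\mathrm{id}$ of orders $1,\dots,\beta$ are bounded by $1/2$. Then $f_\sigma$ is additive and $B$-regular. The map $T_\sigma$ preserves each cube of the partition, and its Jacobian determinant lies in $[\frac12,\frac32]$.

At least half of the cubes contain no training value $z_1^i$ in their interior. Their signs remain uniform given the data. At a point $y$ of such a cube, the two possible values of $T_\sigma^{-1}(y)$ lie on opposite sides of $y$, each at distance at least $\frac23c_0J^{-\beta}\varphi(Jy-j)$. After the substitution $y=T_\sigma(z_1)$, each such cube contributes at least a constant times $J^{-2\beta-m}$ to the expected squared error of any predictor. The total is at least $c(m,\beta)N^{-2\beta/m}$, and some choice of signs attains this average. ∎

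*The coverage example.* Each $z_k$ is uniform, so an additive $u$ has the same mean under $\mu$ and under Lebesgue measure. The slots are independent given $t$. Parseval's identity on the torus therefore gives

$$\mathrm{Var}_\mu u\ge\mathbb E\,\mathrm{Var}(u\mid t)=\sum_k\sum_{j\in\mathbb Z^m\setminus\{0\}}|\hat u_k(j)|^2\Big(1-\big|\mathbb E\,e^{2\pi i\langle j,\zeta_k\rangle}\big|^2\Big).$$

The last factor is at least $1-(\sin(\pi\nu)/(\pi\nu))^2\ge\nu^2$, so $\kappa=\nu^{-2}$ is valid. In each of the $m$ coordinates, the $K$ slot values lie in an arc of length $\nu$ starting at one of them. This gives the volume bound. ∎

### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* The function $\varrho(\theta,x)=\mathcal R(G_\theta,x)^2$ is analytic. Suppose $\varrho(\theta,\cdot)$ is not identically zero but vanishes at interior points $x^0,\dots,x^p$ of $\Omega$. It vanishes to finite order at each of them. So there are multi-indices $\alpha_i$ with

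$$\partial_x^{\alpha_i}\varrho(\theta,x^i)=0,\qquad\nabla_x\partial_x^{\alpha_i}\varrho(\theta,x^i)\ne0\qquad(0\le i\le p).$$

For fixed $\alpha_0,\dots,\alpha_p$, these conditions define a submanifold of codimension $p+1$ in the space of tuples $(\theta,x^0,\dots,x^p)$. Its dimension is $(p+1)d_x-1$, so its projection to $\Omega^{p+1}$ is a null set. There are only countably many choices of multi-indices. ∎

*Proof of Proposition 5.2.* Convolve the indicator of the $\delta/2$-neighborhood of $S$ with a product mollifier of scale $\delta/(4\sqrt{d_x})$. The result $\psi$ equals $1$ on $S$, vanishes at distance more than $3\delta/4$ from $S$, and satisfies $\|D^j\psi\|\le c_j(d_x/\delta)^j$. Take $G'=G+\varepsilon\psi e_1$.

Run the test on $G$ and $G'$ with the same randomness. The two runs coincide until a query enters the $\delta$-neighborhood $S^\delta$ of $S$. This must therefore happen with probability at least $1/2$, which proves (i).

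For (ii), average over a uniformly random translation in the ball $\mathbb B_{1/2}$ of radius $1/2$. This gives $1/2\le q\,\mathrm{vol}(S^\delta)/\mathrm{vol}(\mathbb B_{1/2})$. Since $f$ is $B$-Lipschitz on $\mathcal Z$, the set $S^\delta$ is covered by $\lceil B\sqrt{d_z}/\delta\rceil^{d_z}$ balls of radius $2\delta$. The bound on $q$ follows. ∎
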